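\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dv}{\operatorname{div}_\mu}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exponential Suboptimality of Taylor Feedback Laws of Every Order
for a Class of Double-Well Fokker-Planck Equations}
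\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stabilization of a Fokker-Planck equation by one scalar bilinear control is studied as the diffusion coefficient $\nu$ tends to zero. For every smooth potential, the Taylor series of the value function and the controls generated by the associated feedback laws are shown to converge geometrically, for all perturbations of the equilibrium whose relative size is at most a fixed power of $\nu$. Their limits can be far from optimal. For confining Morse double-well potentials whose barrier exceeds twice the difference between the two minima, and under a reachability condition, exponentially small perturbations are constructed for which the Taylor feedback laws of all orders miss the optimal cost by an exponentially large factor. For these potentials, the radius of the largest $L^2$-ball on which the series represents the value function is determined up to powers of $\nu$. It is the square root of the spectral gap.
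\end{abstract}

{\em Keywords:} Value function, Taylor expansion, bilinear control systems, lower bounds, metastability, Riccati equation, Fokker-Planck equation.

{\em AMS Classification:} 49J20, 49N35, 93D15, 35Q84.

\section{Introduction}

The subject of this article is the optimal control problem
\begin{align}
\inf_{u\in L^2(0,\infty)} & \mJ(u,y_0):=\frac12\int_0^\infty\|\rho(t)-\mu\|_{L^2(\Omega)}^2\dd t+\frac\alpha2\int_0^\infty u(t)^2\dd t, \tag{$P$}\label{P}\\
&\text{where: }\left\{\begin{array}{ll}
\partial_t\rho=\nu\Delta\rho+\nabla\cdot(\rho\nabla G)+u\,\nabla\cdot(\rho\nabla a)&\text{in }\Omega,\\
(\nu\nabla\rho+\rho\nabla G)\cdot\vec n=0&\text{on }\Gamma,\\
\rho(0)=\mu+y_0.
\end{array}\right.\label{FP}
\end{align}
Here $\Omega\subset\R^d$ is a bounded connected open set with smooth boundary $\Gamma$, the potential $G$ and the control shape $a$ lie in $C^\infty(\bar\Omega)$, $\nabla a\cdot\vec n=0$ on $\Gamma$, and $\alpha>0$. The equilibrium $\mu$ is the probability density proportional to $e^{-G/\nu}$. The perturbation $y_0$ belongs to the space $Y$ of functions in $L^2(\Omega)$ with zero integral. We write $\mV(y_0)$ for the value of \eqref{P} and $\lambda$ for the spectral gap of the uncontrolled equation.

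Breiten, Kunisch, and Pfeiffer \cite{BKP} constructed the Taylor polynomials $\mV_p$ of $\mV$ at the origin and derived feedback laws $\bu_p$ from them. Denoting by $\bU_p(y_0)$ the control generated by $\bu_p$, they proved that
\begin{equation}\label{known}
\mV(y_0)-\mV_p(y_0)=\mathcal O(\|y_0\|_Y^{p+1}),\qquad
\mJ(\bU_p(y_0),y_0)-\mV(y_0)=\mathcal O(\|y_0\|_Y^{p+1})
\end{equation}
for fixed $p$ and $\nu$. The reason for controlling \eqref{FP} is that its relaxation can be very slow: for a potential with an energy barrier, $\lambda$ is exponentially small as $\nu\to0$. Our goal is to determine how far \eqref{known} extends in this regime, and whether anything is gained by increasing $p$. All statements below concern small $\nu$, and $K$ denotes an exponent which depends on neither $\nu$ nor $p$.

We start with two results which hold for arbitrary $G$ and $a$. The first one makes the constant in the expansion explicit:
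\begin{equation}\label{introA}
|\mV(y_0)-\mV_p(y_0)|\le\Big(\frac{\|y_0\|_Y}{\nu^K\sqrt\lambda}\Big)^{p+1}\quad\text{for all $y_0\in Y$ and $p\ge2$.}
\end{equation}
The second one concerns the set
\begin{equation}\label{introB}
\{y_0\in Y: |y_0|\le\nu^K\mu\},
\end{equation}
whose definition does not involve $\lambda$. On this set, the closed-loop systems of all orders are well-posed and stable. The polynomials $\mV_p$ converge geometrically to a function $\mV_\infty$, and the controls $\bU_p(y_0)$ converge geometrically to a stationary point of $\mJ(\cdot,y_0)$ with cost $\mV_\infty(y_0)$.

Our main result is that these limits can be wrong by an exponential factor. Let $G$ be a Morse function with $\nabla G\cdot\vec n>0$ on $\Gamma$ and with exactly two local minima, of values $0$ and $\theta\ge0$. Suppose that the barrier $H$, measured from the second minimum, satisfies $H>2\theta$. Suppose also that some control moves both minimizers into the second well in the absence of noise. For every $\beta\in(\theta,H/2)$, we construct a perturbation $y_0$ in the set \eqref{introB}, with $\|y_0\|_Y=e^{-\beta/\nu}$, such that
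\begin{equation}\label{introC}
\mV(y_0)\le C\nu^{-d-2},\qquad\text{whereas}\qquad
\mJ(\bU_p(y_0),y_0)=e^{(H-2\beta+o(1))/\nu}\quad\text{uniformly in }p\ge2.
\end{equation}
The same asymptotics holds for $\mV_p(y_0)$. For these potentials, \eqref{introA} is therefore optimal up to the value of $K$, for all $p$ simultaneously. We also show that uniqueness of the optimal control is lost at the distance $\sqrt\lambda=e^{-(H+o(1))/(2\nu)}$ from the equilibrium, again up to powers of $\nu$.

The mechanism is the following. A strong pulse of fixed duration can correct the masses of the two wells, at a cost which is polynomial in $1/\nu$. The Taylor feedback laws never produce such a pulse, so that the closed-loop system has to wait for the exponentially slow transitions between the wells. The difficulty lies in this second assertion. The usual fixed-point arguments lose powers of $1/\lambda$, and we must control all orders $p$ far outside the ball on which the expansion is valid. We replace these losses by powers of $1/\nu$.

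We now describe the related literature. Power series methods for optimal feedback laws, and their local convergence in finite dimension, go back to \cite{Alb,Luk}. The closest work is \cite{BKP} together with its sequel \cite{BKPs}. There, $\mV$ is shown to be smooth near the origin, the optimal control is shown to be unique for small $y_0$, and the error on the control is improved to $\mathcal O(\|y_0\|_Y^p)$. Receding-horizon versions are analysed in \cite{KP}. In these articles the data are fixed and the size of the neighborhood is not quantified. Computations for \eqref{P} are reported in \cite{BKPn} and, more recently, in \cite{CK}. It is observed in \cite{BKPn} that optimal controls tilt the potential in order to lower the barrier, which is also what our pulse does. Riccati-based stabilization with specially designed control shapes is studied in \cite{BKPc,KMP}. A known limitation of Taylor methods is divergence caused by complex singularities, see \cite{ESM} for scalar systems. The failure \eqref{introC} is of a different kind, since it takes place inside the domain of convergence. We are not aware of an earlier lower bound for \eqref{P} covering all orders, nor of an earlier convergence result on a set like \eqref{introB}.

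Several of our tools are classical: testing with powers of the solution as in Moser's method, Stein's theorem on symmetric Markov semigroups \cite{Ste}, Kalman's return difference identity \cite{Kal}, and the harmonic approximation \cite{Sim}. Proposition \ref{prop:ell} can be viewed as a continuous counterpart of the entrywise perturbation bounds for Markov chains of \cite{OC}, which do not involve the spectral gap either.

Section \ref{sec:prel} fixes the setting, and Section \ref{sec:lin} contains the linear estimates. The Taylor series is studied in Section \ref{sec:series} and the closed-loop systems in Section \ref{sec:loop}. Up to that point, $G$ is arbitrary. The double-well assumptions and the pulse are introduced in Section \ref{sec:pulse}. The main results, Theorems \ref{thm:main} and \ref{thm:sharp}, are proved in Section \ref{sec:main}, and examples follow in Section \ref{sec:ex}.

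\section{Analytical preliminaries}\label{sec:prel}

\subsection{State equation and Taylor feedback laws}

Let $V=H^1(\Omega)\cap Y$. The deviation $y=\rho-\mu$, denoted by $S(u,y_0)$, solves
\begin{equation*}
\dot y=Ay+(Ny+B)u,\quad y(0)=y_0,
\end{equation*}
where $Ay=\nabla\cdot(\nu\nabla y+y\nabla G)$, $Ny=\nabla\cdot(y\nabla a)$, and $B=\nabla\cdot(\mu\nabla a)$. We set $W_\infty=L^2(0,\infty;V)\cap H^1(0,\infty;V^*)$. The assumptions of \cite{BKP} are verified for this system in Section 8 of that article, from which we use the following facts. Problem \eqref{P} has a solution whenever its value is finite \cite[Proposition 2]{BKP}. This is always the case here, since $e^{tA}$ is exponentially stable. There are bounded symmetric multilinear forms $\mT_k$ on $Y^k$ such that \eqref{known} holds \cite[Theorem 30]{BKP}, with
\begin{equation*}
\mV_p(y)=\sum_{k=2}^p\frac1{k!}\mT_k(y^{\otimes k}),\qquad
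\bu_p(y)=-\frac1\alpha D\mV_p(y)(Ny+B),
\end{equation*}
and with $\bU_p(y_0)=\bu_p(y_p(\cdot))$, where $y_p$ solves
\begin{equation}\label{loop}
\dot y_p=Ay_p+(Ny_p+B)\bu_p(y_p),\quad y_p(0)=y_0.
\end{equation}
Finally, $\mT_2=\langle\Pi\cdot,\cdot\rangle$, where $\Pi$ is the nonnegative self-adjoint solution to
\begin{equation}\label{ric}
\langle\Pi z_1,Az_2\rangle+\langle Az_1,\Pi z_2\rangle+\langle z_1,z_2\rangle=\alpha^{-1}\langle\Pi B,z_1\rangle\langle\Pi B,z_2\rangle,\quad z_1,z_2\in\mathcal D(A).
\end{equation}
The operator $A_\Pi=A-\alpha^{-1}BB^*\Pi$ generates an exponentially stable semigroup.

We complexify all spaces when needed. The product $\langle\cdot,\cdot\rangle$ of $Y$ and the quadratic expressions in $\mJ$ are then extended \emph{bilinearly}. The next lemma is standard and is proved in the Appendix.

\begin{lemma}\label{lem:fixed}
Let $\nu$ be fixed. For all complex $(u,y_0)\in L^2(0,\infty)\times Y$, the state $y=S(u,y_0)$ lies in $W_\infty$, and the adjoint equation $-\dot\psi=A^*\psi+uN^*\psi+y$ has a unique solution in $L^2(0,\infty;\mathcal D(A^*))\cap H^1(0,\infty;Y)\subset C_b([0,\infty);V)$. Both $y$ and $\psi$ depend holomorphically on $(u,y_0)$, and
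\begin{equation}\label{grad}
\nabla_u\mJ=\alpha u+\langle\psi,B\rangle+\langle N^*\psi,y\rangle,\qquad\nabla_{y_0}\mJ=\psi(0).
\end{equation}
\end{lemma}

\subsection{Notation and a priori estimates}

From now on $\nu$ is sufficiently small. The positive constants $c$, $C$, $K$ and the smallness threshold for $\nu$ may depend on $\Omega$, $G$, $a$, $\alpha$, but never on $\nu$, $p$, or $y_0$. We write
\begin{equation*}
f\lesssim g\quad\text{if}\quad f\le\nu^{-K}g\ \text{ for some such $K$},
\end{equation*}
and $f\simeq g$ if $f\lesssim g\lesssim f$. These symbols thus hide \emph{powers of $\nu$}. In particular, $r\gtrsim1$ means that $r\ge\nu^K$.

We normalize $\min G=0$. The norm of $L^r(\Omega,\mu\dd x)$ is denoted by $\|\cdot\|_r$, whereas $\|\cdot\|_{L^r}$ refers to the Lebesgue measure. Let $L=\nu\Delta-\nabla G\cdot\nabla$, with Neumann boundary conditions. This is the self-adjoint operator in $L^2(\mu)$ associated with the form $-\nu\int|\nabla h|^2\dd\mu$. It generates a Markov semigroup, $A(\mu h)=\mu Lh$, and $\lambda$ is the first nonzero eigenvalue of $-L$. We have
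\begin{equation}\label{crude}
e^{-C/\nu}\le\mu\le C\nu^{-d},\qquad e^{-C/\nu}\le\lambda\lesssim1,\qquad\|f\|_\infty\le e^{C/\nu}\|(1-L)^df\|_2.
\end{equation}
Indeed, $c\nu^d\le\int e^{-G/\nu}\dd x\le C$. The bounds on $\lambda$ follow from the Poincar\'e inequality in $\Omega$ and from the Rayleigh quotient of a coordinate function. The last bound follows from elliptic regularity for the Neumann Laplacian and the Sobolev embedding.

Relative perturbations are measured with an exponent which depends on $\nu$:
\begin{equation*}
q=\frac1\nu,\quad q'=\frac1{1-\nu},\qquad X=\{y\in Y:\|y\|_X:=\|y/\mu\|_q<\infty\}.
\end{equation*}
The point of this choice is that $(e^{C/\nu})^{1/q}$ is bounded. Note that $|y|\le\eps\mu$ implies $\|y\|_X\le\eps$. The embeddings $X\subset Y\subset X^*$ have norms $\lesssim1$, and $\langle\cdot,\cdot\rangle$ also denotes the duality between $X^*$ and $X$. For a Banach space $E$, we set
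\begin{equation*}
\mC(E)=C_b([0,\infty);E)\cap L^2(0,\infty;E),\qquad\|f\|_{\mC(E)}=\|f\|_{L^\infty(0,\infty;E)}+\sqrt\lambda\,\|f\|_{L^2(0,\infty;E)},
\end{equation*}
and we write $\mC$ for scalar functions. These norms are submultiplicative. The proof of the next lemma is also given in the Appendix.

\begin{lemma}\label{lem:apriori}
Let $\rho$ solve the first two equations of \eqref{FP}, with complex $u\in L^2(0,\infty)$ and complex $\rho(0)\in L^2(\Omega)$. For every $\Lambda\ge0$ there is a constant $C_\Lambda$, independent of $\nu$, such that
\begin{equation}\label{energy}
\frac{\mathrm d}{\mathrm dt}\|\rho\|_{L^2}^2+\|\rho\|_{L^2}^2\le\frac C\nu\big(|u|^2-\Lambda^2\big)\|\rho\|_{L^2}^2+C_\Lambda\nu^{-d-1}\|\rho\|_{L^1}^2.
\end{equation}
If $\rho(0)\in Y$ and $\|u\|_{L^2}\le\nu$, then $\|\rho\|_{\mC(Y)}\lesssim\|\rho(0)\|_Y$.
\end{lemma}

\section{Estimates for the linearized system}\label{sec:lin}

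\subsection{Response to a perturbation of the drift}

For a vector field $F$, let $\dv F$ be the functional $v\in H^1(\Omega)\mapsto-\int F\cdot\nabla v\dd\mu$. Although $L^{-1}$ has norm $1/\lambda$ on the functions of $L^2(\mu)$ with zero mean, the operator $L^{-1}\dv$ is only polynomially large on $L^q(\mu)$.

\begin{proposition}\label{prop:ell}
Let $F\in L^q(\mu)^d$ and let $h\in H^1(\Omega)$ be the solution to $Lh=\dv F$ with $\int h\dd\mu=0$. Then $\|h\|_q\le C\nu^{-d-1}\|F\|_q$.
\end{proposition}

\begin{proof}
We may assume that $F$ is real and that $\|F\|_q=1$. The equation reads
\begin{equation}\label{weak}
\nu\int\nabla h\cdot\nabla v\dd\mu=\int F\cdot\nabla v\dd\mu\quad\text{for all }v\in H^1(\Omega).
\end{equation}
By subdividing finitely many charts, we cover $\Omega$, up to a null set and with bounded overlap, by $n\le C\nu^{-d}$ sets $Q_i\subset\Omega$ which are uniformly bi-Lipschitz images of a cube of side $\nu$. On each of them, $\sup\mu\le C\inf\mu$. Therefore
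\begin{equation}\label{poinc}
\int_{Q_i}f^2\dd\mu\le C\nu^2\int_{Q_i}|\nabla f|^2\dd\mu
\end{equation}
whenever $f\in H^1(\Omega)$ vanishes on half of $Q_i$, in the sense of the Lebesgue measure. Let $m_i$ be a Lebesgue median of $h$ on $Q_i$, and let $m_-$ and $m_+$ be the smallest and the largest of these numbers. For $R>m_+-m_-$, set
\begin{equation*}
\delta(s)=\min\big(R,\min_i|s-m_i|\big),\qquad g=\delta(h),\qquad I=\int g^{q-2}|\nabla h|^2\dd\mu.
\end{equation*}

\emph{Step 1: $h$ stays close to the set of medians.} Take $v=\int_0^h\delta(s)^{q-2}\dd s$ in \eqref{weak}. The Cauchy-Schwarz and H\"older inequalities give
\begin{equation*}
\nu^2I\le\int g^{q-2}|F|^2\dd\mu\le\|g\|_q^{q-2}.
\end{equation*}
Since $\delta(m_i)=0$, both $g^{q/2}\mathbf 1_{\{h>m_i\}}$ and $g^{q/2}\mathbf 1_{\{h<m_i\}}$ are Lipschitz functions of $h$, and each of them vanishes on half of $Q_i$. Applying \eqref{poinc} to them and summing over $i$, we obtain $\|g\|_q^q\le C\nu^2q^2I\le Cq^2\|g\|_q^{q-2}$. Hence
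\begin{equation}\label{moser}
\|g\|_q\le Cq\quad\text{and}\quad I\le(Cq)^q.
\end{equation}

\emph{Step 2: the set of medians has no large gap.} Let $\Psi(s)=\int_0^s\delta^{q/2-1}$. The sets $\{h\ge m_+\}$ and $\{h\le m_-\}$ have Lebesgue measure at least $c\nu^d$. By the unweighted Poincar\'e inequality in $\Omega$, by \eqref{crude} and \eqref{moser}, and since $q=1/\nu$,
\begin{equation*}
\big(\Psi(m_+)-\Psi(m_-)\big)^2\le C\nu^{-d}\int|\nabla\Psi(h)|^2\dd x\le e^{C/\nu}I\le(C'q)^q.
\end{equation*}
Between two consecutive medians at distance $l$, the function $\Psi$ increases by $(4/q)(l/2)^{q/2}$. It follows that $l\le Cq$, and thus $m_+-m_-\le Cnq\le C\nu^{-d-1}$.

Letting $R\to\infty$ in \eqref{moser}, we conclude that $\|h-m_-\|_q\le C\nu^{-d-1}$. Since $h$ has zero mean, $|m_-|$ obeys the same bound.
\end{proof}

\begin{proposition}\label{prop:kernel}
For all $t>0$ and $F\in L^q(\mu)^d$,
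\begin{equation}\label{kernel}
\|e^{tL}\dv F\|_q\lesssim\min(t^{-1/2},t^{-1})\,e^{-\nu\lambda t}\|F\|_q.
\end{equation}
Moreover, $\|e^{\cdot A}y_0\|_{\mC(X)}\lesssim\|y_0\|_X$ for all $y_0\in X$.
\end{proposition}

\begin{proof}
Interpolating the operator $f\mapsto e^{tL}f-\int f\dd\mu$ between $L^2(\mu)$ and $L^\infty$, we find that $\|e^{tL}f\|_q\le2e^{-2\nu\lambda t}\|f\|_q$ if $\int f\dd\mu=0$. This proves the last claim. Writing $e^{tL}=e^{tL/2}e^{tL/2}$, we also see that it suffices to prove \eqref{kernel} without the exponential factor, and for real $F$.

A symmetric Markov semigroup extends to a holomorphic contraction semigroup on $L^q$, $q\geq 2$, in the sector $|\arg t|<\pi/q$, see \cite[Chapter III, \S2]{Ste}. By Cauchy's estimate, $\|tLe^{tL}f\|_q\le q\|f\|_q$. With $h$ as in Proposition \ref{prop:ell}, we have $e^{tL}\dv F=Le^{tL}h$, which gives the bound with $t^{-1}$.

Now let $h$ solve $(1-tL)h=\dv F$ and set $g=\min(|h|,R)$. Testing with $(q-1)\int_0^h\min(|s|,R)^{q-2}\dd s$, we get
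\begin{equation*}
\|g\|_q^q\le(q-1)\int g^{q-2}\big(|F||\nabla h|-t\nu|\nabla h|^2\big)\dd\mu\le\frac q{4t\nu}\|g\|_q^{q-2}\|F\|_q^2.
\end{equation*}
Letting $R\to\infty$ yields $\|h\|_q\le qt^{-1/2}\|F\|_q$. Since $e^{tL}\dv F=(1-tL)e^{tL}h$, the bound with $t^{-1/2}$ follows.
\end{proof}

Set $b(t)=e^{tA}B=\mu e^{tL}\dv\nabla a$ and $R(t)=e^{tA}N$, so that $R(t)(\mu h)=\mu e^{tL}\dv(h\nabla a)$. The function of $t$ in \eqref{kernel} has integral at most $3+|\log(\nu\lambda)|\lesssim1$. Consequently, the operators
\begin{align*}
\mK u(t)&=\int_0^tb(t-s)u(s)\dd s, & \mK^*g(t)&=\int_0^\infty\langle g(t+s),b(s)\rangle\dd s,\\
\mR f(t)&=\int_0^tR(t-s)f(s)\dd s, & \mR^*g(t)&=\int_0^\infty R(s)^*g(t+s)\dd s
\end{align*}
satisfy
\begin{equation}\label{ops}
\|\mK\|_{\mC\to\mC(X)}+\|\mR\|_{\mC(X)\to\mC(X)}+\|\mK^*\|_{\mC(X^*)\to\mC}+\|\mR^*\|_{\mC(X^*)\to\mC(X^*)}\lesssim1.
\end{equation}
For fixed $\nu$, we also have $\|R(t)\|_{\mathcal L(Y)}\le C_\nu t^{-1/2}e^{-\lambda t/2}$. The four operators therefore remain bounded when $X$ and $X^*$ are replaced by $Y$, with norms which we do not need to estimate.

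\subsection{The Riccati feedback}

The Hessian of $\mJ(\cdot,0)$ at the origin is $\mQ=\alpha I+\mK^*\mK$, and $\|\mQ^{-1}\|\le1/\alpha$ on $L^2(0,\infty)$. We need a bound on $\mC$. This is where we use that the control is scalar. Define
\begin{equation*}
\ell(t)=\alpha^{-1}\langle\Pi B,e^{tA}B\rangle,\qquad\kappa(t)=\alpha^{-1}\langle\Pi B,e^{tA_\Pi}B\rangle,
\end{equation*}
and let $\mathcal Fu=u+\ell*u$, where $*$ is the convolution on the half-line.

\begin{proposition}\label{prop:ric}
The operators $\mathcal F$ and $\mQ$ are invertible on $\mC$, and their inverses have norms $\lesssim1$.
\end{proposition}

\begin{proof}
Hats denote Laplace transforms. Since $\nu B=\mu La$, we have $\hat b(s)=(s-A)^{-1}B=\nu^{-1}\mu(s-L)^{-1}La$. By the spectral theorem,
\begin{equation}\label{bhat}
\|\hat b(s)/\mu\|_2\le C/\nu\quad\text{and}\quad\|\hat b(s)\|_Y\lesssim1\qquad\text{on }\Sigma=\{s\ne0:|\arg s|\le3\pi/4\}.
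\end{equation}
The function $\Theta(s)=1+\alpha^{-1}\langle\Pi B,\hat b(s)\rangle$ is holomorphic outside $(-\infty,-\lambda]$, and the resolvent identity gives $\Theta\,(1-\hat\kappa)=1$ for $\operatorname{Re}s\ge0$. In particular, $\mathcal F^{-1}u=u-\kappa*u$. Inserting $z_1=\hat b(s)$ and $z_2=\hat b(-s)$ in \eqref{ric}, and using $A\hat b(s)=s\hat b(s)-B$, we obtain Kalman's identity
\begin{equation}\label{kalman}
\Theta(s)\Theta(-s)=1+\alpha^{-1}\langle\hat b(s),\hat b(-s)\rangle,\quad s\notin\R.
\end{equation}
On the imaginary axis it reads $|\Theta|^2=1+\alpha^{-1}\|\hat b\|_Y^2$. By Plancherel's theorem, $\mQ=\alpha\mathcal F^*\mathcal F$ on $L^2(0,\infty)$. It remains to prove that $\|\kappa\|_{L^1(0,\infty)}\lesssim1$.

Both $\Theta$ and $1/\Theta$ are bounded and holomorphic in the right half-plane. The bounds $1\le|\Theta|\lesssim1$ therefore extend from the imaginary axis to this half-plane. For $s\in\Sigma$ with $\operatorname{Re}s<0$, we have $|\Theta(-s)|\ge1$, so that \eqref{bhat} and \eqref{kalman} yield $|\Theta(s)|\lesssim1$. Thus $|\Theta|\lesssim1$ on $\Sigma$, and Cauchy's estimate gives $|\Theta'(i\omega)|\lesssim1/|\omega|$.

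We also have $\langle\Pi y,y\rangle\le\int_0^\infty\|e^{tA}y\|_Y^2\dd t$ for real $y$. Hence $\|\Pi\|\le e^{C/\nu}$ and, by \eqref{crude},
\begin{equation*}
|\Theta'(i\omega)|=\alpha^{-1}|\langle\Pi B,(i\omega-A)^{-2}B\rangle|\le\frac{e^{C_1/\nu}}{1+\omega^2}.
\end{equation*}
We use the first bound on $\Theta'$ for $e^{-C_1/\nu}\le|\omega|\le e^{C_1/\nu}$ and the second one elsewhere. Since $|\hat\kappa'|=|\Theta'|/|\Theta|^2\le|\Theta'|$ on the imaginary axis, this gives $\int_\R|\hat\kappa'(i\omega)|\dd\omega\lesssim1$. Hardy's inequality for the half-plane \cite[Chapter 11]{Dur} states that
\begin{equation*}
\int_0^\infty\frac{|g(t)|}t\dd t\le C\int_\R|\hat g(i\omega)|\dd\omega\quad\text{for all }g\in L^1(0,\infty).
\end{equation*}
We conclude by applying it to $g(t)=t\kappa(t)$.
\end{proof}

\section{Convergence of the Taylor series}\label{sec:series}

\subsection{A ball on which the series represents the value function}

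\begin{theorem}\label{thm:ball}
There exists $r_\nu\gtrsim\sqrt\lambda$ such that, for $\|y_0\|_Y\le r_\nu$, problem \eqref{P} has a unique solution and $\mV_p(y_0)\to\mV(y_0)$ as $p\to\infty$. Moreover,
\begin{equation}\label{upper}
|\mV(y_0)-\mV_p(y_0)|\le(\|y_0\|_Y/r_\nu)^{p+1}\quad\text{for all $y_0\in Y$ and $p\ge2$.}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a bound on the complexified cost.} Let $u$ be complex with $\|u\|_{L^2}\le\nu$. The function $h=S(u,0)/\mu$ satisfies
\begin{equation*}
h(t)=\mK u(t)/\mu+\int_0^te^{(t-s)L}\dv(h(s)\nabla a)\,u(s)\dd s.
\end{equation*}
We estimate its norm $\|h\|$ in $L^2(0,\infty;L^2(\mu))$, which is finite by Lemma \ref{lem:fixed}. If $Lf=\dv F$, then
\begin{equation*}
\int_0^\infty\|e^{tL}\dv F\|_2^2\dd t=\frac\nu2\|\nabla f\|_2^2\le\frac1{2\nu}\|F\|_2^2.
\end{equation*}
With \eqref{bhat}, Plancherel's theorem, and Minkowski's inequality, we get $\|h\|\le C\nu^{-1}\|u\|_{L^2}+C\nu^{-1/2}\|u\|_{L^2}\|h\|$. Thus $\|h\|\le C$. Applying Lemma \ref{lem:apriori} to $S(u,y_0)-S(u,0)$, we see that the holomorphic function $j(u,\zeta)=\mJ(u,\sqrt\lambda\,\zeta)$ satisfies $|j|\lesssim1$ for $\|u\|_{L^2}\le\nu$ and $\|\zeta\|_Y\le1$.

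\emph{Step 2: the stationary point.} By Cauchy's estimates, the second and third derivatives of $j$ are $\lesssim1$ on the product of the balls of half these radii. Since $\nabla_uj(0,0)=0$ and $\nabla_u^2j(0,0)=\mQ$, the map $\Phi_\zeta(u)=u-\mQ^{-1}\nabla_uj(u,\zeta)$ satisfies there
\begin{equation*}
\|\Phi_\zeta(0)\|_{L^2}\lesssim\|\zeta\|_Y,\qquad\|D\Phi_\zeta(u)\|\lesssim\|u\|_{L^2}+\|\zeta\|_Y.
\end{equation*}
Hence there are $\eta_1,\eta_2\gtrsim1$ such that $\Phi_\zeta$ is a $\frac12$-contraction of the ball $\|u\|_{L^2}\le\eta_1$ for $\|\zeta\|_Y<\eta_2$. Its fixed point $u(\zeta)$ is holomorphic in $\zeta$, and it is the only stationary point of $j(\cdot,\zeta)$ in that ball.

For real $\zeta$, every optimal control $\bar u$ satisfies $\frac\alpha2\|\bar u\|_{L^2}^2\le j(0,\zeta)\lesssim\|\zeta\|_Y^2$. After reducing $\eta_2$ by a power of $\nu$, it lies in the ball and equals $u(\zeta)$.

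\emph{Step 3: conclusion.} The function $j(u(\zeta),\zeta)$ is holomorphic, is $\lesssim1$, and vanishes at $0$. By the Schwarz lemma, we can choose $r_\nu\gtrsim\sqrt\lambda$ such that $\mV$ extends holomorphically to the complex ball of radius $2r_\nu\le\eta_2\sqrt\lambda$, with $|\mV|\le1$. We can also require that $\mV(y_0)\le\mJ(0,y_0)\le x^2/2$ for all real $y_0$, where $x=\|y_0\|_Y/r_\nu$. By \eqref{known}, the Taylor polynomials of the extension are the $\mV_p$, so that $|\mT_k(y_0^{\otimes k})|/k!\le(x/2)^k$. For $x\le1$, estimate \eqref{upper} follows by summing over $k>p$. For $x>1$, it follows from $|\mV_p(y_0)|\le x^p/2$.
\end{proof}

\subsection{Continuation to relative perturbations}

In terms of $w=N^*\psi$, the optimality system of \eqref{P} takes the form
\begin{subequations}\label{os}
\begin{align}
y-\mK u&=e^{\cdot A}y_0+\mR(uy),\label{os1}\\
w-\mR^*y&=\mR^*(uw),\label{os2}\\
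\alpha u+\mK^*y&=-\mK^*(uw)-\langle w,y\rangle.\label{os3}
\end{align}
\end{subequations}
The adjoint state itself, which can be of size $\|y_0\|_Y/\lambda$, no longer appears. We look for $z=(y,u,w)$ in $Z=\mC(X)\times\mC\times\mC(X^*)$.

\begin{proposition}\label{prop:os}
There exist $r_0,\varrho\gtrsim1$ such that, for every complex $y_0$ with $\|y_0\|_X<r_0$, system \eqref{os} has a unique solution $z(y_0)=(y,u,w)$ with $\|z\|_Z<\varrho$. It is holomorphic in $y_0$, it is real for real $y_0$, and
\begin{equation}\label{osbound}
\|z\|_Z\lesssim\|y_0\|_X,\qquad\|y\|_{\mC(Y)}+\|u\|_\mC+\|w\|_{\mC(X^*)}\lesssim\|y_0\|_Y.
\end{equation}
\end{proposition}

\begin{proof}
The linear system defined by the left-hand sides of \eqref{os}, with right-hand sides $(f_1,f_2,f_3)$, has the unique solution
\begin{equation*}
u=\mQ^{-1}(f_3-\mK^*f_1),\qquad y=f_1+\mK u,\qquad w=f_2+\mR^*y.
\end{equation*}
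By Propositions \ref{prop:kernel} and \ref{prop:ric} and by \eqref{ops}, system \eqref{os} is thus equivalent to $z=\mathcal Ey_0+\mathcal B(z,z)$, where $\mathcal E$ is linear, $\mathcal B$ is bilinear, and both have norms at most some $M_0\lesssim1$. We take $M_0$ larger than $1$ and than the norms in \eqref{ops}, and we set $\varrho=1/(4M_0)$ and $r_0=1/(8M_0^2)$. The right-hand side is then a $\frac12$-contraction of the closed ball of radius $\varrho$. Its fixed point is a uniform limit of real polynomials in $y_0$, and $\|z\|_Z\le2M_0\|y_0\|_X<\varrho$.

By Lemma \ref{lem:apriori}, $\|e^{\cdot A}y_0\|_{\mC(Y)}\lesssim\|y_0\|_Y$. The above solution formulas and the embeddings $X\subset Y\subset X^*$ then give
\begin{align*}
\|u\|_\mC&\lesssim\|y_0\|_Y+\|z\|_Z\big(\|u\|_\mC+\|w\|_{\mC(X^*)}\big),\\
\|y\|_{\mC(Y)}&\lesssim\|y_0\|_Y+\|u\|_\mC,\qquad\|w\|_{\mC(X^*)}\lesssim\|y\|_{\mC(Y)}+\|u\|_\mC.
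\end{align*}
After reducing $r_0$ by a power of $\nu$, the term containing $\|z\|_Z$ can be absorbed.
\end{proof}

By Duhamel's formula, \eqref{os1} means that $y=S(u,y_0)$. For $\|y_0\|_X<r_0$ we define
\begin{equation*}
\mV_\infty(y_0)=\mJ(u,y_0),\qquad\bu_\infty(y_0)=u(0),\qquad\gamma(y_0)=\mK^*(y+uw)(0),\qquad\eta(y_0)=\langle w(0),y_0\rangle.
\end{equation*}
Equation \eqref{os3} gives $\bu_\infty=-(\gamma+\eta)/\alpha$. Let $\gamma_k$ and $\eta_k$ be the homogeneous terms of degree $k$ in the Taylor series of $\gamma$ and $\eta$. Note that $\eta_1=0$.

\begin{lemma}\label{lem:ident}
The control $u$ of Proposition \ref{prop:os} satisfies $\nabla_u\mJ(u,y_0)=0$, and the Taylor polynomials of $\mV_\infty$ are the $\mV_p$. The polynomials $\gamma_k$ and $\eta_k$ extend continuously to $Y$, and
\begin{equation}\label{up}
\bu_p=-\frac1\alpha\sum_{k=1}^{p-1}(\gamma_k+\eta_{k+1})\quad\text{on }V.
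\end{equation}
Moreover, uniformly in $k$ and for all $y\in X$,
\begin{equation}\label{coef}
|\gamma_k(y)|+|\eta_k(y)|\lesssim\|y\|_Y\Big(\frac{\|y\|_X}{r_0}\Big)^{k-1},\qquad
\frac{|\mT_k(y^{\otimes k})|}{k!}\lesssim\frac{\|y\|_Y^2}\lambda\Big(\frac{\|y\|_X}{r_0}\Big)^{k-2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\nu$. The contraction argument can be repeated with $Y$ in place of $X$ and $X^*$, on some neighborhood of $0$ in $Y$. For small $y_0\in X$, the two constructions have the same iterates and thus the same limit. In the $Y$-setting, the function
\begin{equation*}
\psi(t)=\int_0^\infty e^{sA^*}(y+uw)(t+s)\dd s
\end{equation*}
satisfies $N^*\psi=w$ by \eqref{os2}. It is therefore the adjoint state, and \eqref{os3} says that $\nabla_u\mJ(u,y_0)=0$. This identity extends to $\|y_0\|_X<r_0$ by holomorphy.

For sufficiently small real $y_0\in Y$, Step 2 of the proof of Theorem \ref{thm:ball} now shows that $u$ is the optimal control. Hence $\mV_\infty=\mV$ near $0$, and $D\mV(y_0)=\psi(0)$ by \eqref{grad}. For small $y_0\in V$, we deduce that $\gamma(y_0)=D\mV(y_0)B$ and $\eta(y_0)=D\mV(y_0)Ny_0$. Comparing homogeneous terms gives \eqref{up}.

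By \eqref{osbound}, we have $|\gamma(y_0)|+|\eta(y_0)|\lesssim\|y_0\|_Y$ and $|\mV_\infty(y_0)|\lesssim\|y_0\|_Y^2/\lambda$ on the complex ball $\|y_0\|_X<r_0$. Cauchy's estimates on the complex line through $y$ yield \eqref{coef}.
\end{proof}

\section{Well-posedness of the closed-loop systems of all orders}\label{sec:loop}

We use \eqref{up} to extend $\bu_p$ to $Y$. This does not affect the solutions to \eqref{loop}, which lie in $V$ for almost every $t$.

\begin{theorem}\label{thm:loop}
There exists $M\lesssim1$ such that the following holds for all real $y_0$ with $M\|y_0\|_X\le\frac12$. For every $p\in\{2,3,\dots,\infty\}$, system \eqref{loop} has a solution $y_p\in W_\infty$ with
\begin{equation}\label{loopbound}
\|y_p\|_{\mC(X)}\lesssim\|y_0\|_X,\qquad\|y_p\|_{\mC(Y)}+\|\bU_p(y_0)\|_\mC\lesssim\|y_0\|_Y.
\end{equation}
The pair $(y_\infty,\bU_\infty(y_0))$ is the pair $(y,u)$ of Proposition \ref{prop:os}. For finite $p$, the solution is unique and
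\begin{align}
\|\bU_p(y_0)-\bU_\infty(y_0)\|_\mC&\le(M\|y_0\|_X)^{p-1}\|y_0\|_Y,\label{convU}\\
|\mV_p(y_0)-\mV_\infty(y_0)|+|\mJ(\bU_p(y_0),y_0)-\mV_\infty(y_0)|&\le(M\|y_0\|_X)^{p-1}\|y_0\|_Y^2/\lambda.\label{convV}
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: existence.} Write $\bu_p(y)=-\alpha^{-1}\gamma_1(y)+n_p(y)$, and note that $\gamma_1=\langle\Pi B,\cdot\rangle$. By \eqref{coef} and Cauchy's estimate, for $\|y\|_X\le r_0/4$ and uniformly in $p$,
\begin{equation}\label{np}
\|Dn_p(y)\|_{X^*}\lesssim\|y\|_X,\qquad|n_\infty(y)-n_p(y)|\lesssim\|y\|_Y(\|y\|_X/r_0)^{p-1}.
\end{equation}
In integral form, \eqref{loop} reads
\begin{equation}\label{loopint}
y-\mK u=e^{\cdot A}y_0+\mR(uy),\qquad u+\alpha^{-1}\gamma_1(y)=n_p(y).
\end{equation}
The linear system with right-hand sides $(f_1,f_2)$ has the solution $u=\mathcal F^{-1}(f_2-\alpha^{-1}\gamma_1(f_1))$, $y=f_1+\mK u$. By Proposition \ref{prop:ric}, \eqref{ops}, and \eqref{coef}, its solution operator has norm $\lesssim1$ on $\mC(X)\times\mC$. Thus \eqref{loopint} is a fixed-point equation for a map $\Phi_p$ with $\|\Phi_p(0)\|\lesssim\|y_0\|_X$, whose Lipschitz constant on the ball of radius $r\le r_0/4$ is $\lesssim r$. We choose $r\gtrsim1$ and then $M\lesssim1$ so that all the maps $\Phi_p$ are $\frac12$-contractions of this ball. This gives the solutions and the first bound in \eqref{loopbound}. They lie in $W_\infty$ by Lemma \ref{lem:fixed}. For finite $p$, the polynomial $\bu_p$ is Lipschitz continuous on bounded subsets of $Y$, and uniqueness follows from the energy estimate and Gronwall's lemma.

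\emph{Step 2: the case $p=\infty$.} Let $(y,u,w)=z(y_0)$. Increasing $M$, we have $\|y(t)\|_X<r_0$ for all $t$. The shifted triple $(y,u,w)(t+\cdot)$ has norm less than $\varrho$ and solves \eqref{os} with initial value $y(t)$. It therefore equals $z(y(t))$, which shows that $u(t)=\bu_\infty(y(t))$. Increasing $M$ again, $(y,u)$ lies in the ball of radius $r$, and it is the fixed point of $\Phi_\infty$.

\emph{Step 3: convergence.} The distance between the fixed points of $\Phi_p$ and $\Phi_\infty$ is at most $2\|\Phi_p(y,u)-\Phi_\infty(y,u)\|$. By \eqref{np} and \eqref{osbound},
\begin{equation*}
\|y_p-y_\infty\|_{\mC(X)}+\|\bU_p(y_0)-\bU_\infty(y_0)\|_\mC\lesssim\|y_0\|_Y\big(2M_0\|y_0\|_X/r_0\big)^{p-1}.
\end{equation*}
Together with \eqref{osbound}, this gives the second bound in \eqref{loopbound}. Since $p-1\ge1$, any prefactor $\lesssim1$ can be absorbed in $M$. We obtain \eqref{convU} and, the cost being quadratic in $(y,u)$, the estimate on $\mJ$ in \eqref{convV}. The estimate on $\mV_p$ follows by summing \eqref{coef} over $k>p$.
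\end{proof}

As a first consequence, no Taylor feedback law shortens the worst-case relaxation time by more than a power of $\nu$, whatever the potential and the control shape.

\begin{corollary}\label{cor:slow}
Let $\varphi\neq0$ be real with $L\varphi=-\lambda\varphi$. In the setting of Theorem \ref{thm:loop}, for all $p\le\infty$ and $t\ge0$,
\begin{equation}\label{slow}
\Big|\int\varphi\,(y_p(t)-y_0)\dd x\Big|\lesssim\lambda t\,\|\varphi\|_{q'}\|y_0\|_X.
\end{equation}
In particular, for every $\eps\in(0,1/(2M)]$ there exists $y_0\in Y$ with $|y_0|\le\eps\mu$ such that $\|y_p(t)\|_X\ge c\eps$ for all $p$ and all $t\le\nu^K/\lambda$.
\end{corollary}

\begin{proof}
With $F=(1+y_p/\mu)\nabla a$, the state equation gives
\begin{equation*}
\frac{\mathrm d}{\mathrm dt}\int\varphi y_p\dd x=-\lambda\int\varphi y_p\dd x-\bu_p(y_p)\int F\cdot\nabla\varphi\dd\mu.
\end{equation*}
Let $h$ be associated with $F$ as in Proposition \ref{prop:ell}. By \eqref{weak}, the last integral equals $\lambda\int h\varphi\dd\mu$, so that its modulus is $\lesssim\lambda\|F\|_q\|\varphi\|_{q'}$. Estimate \eqref{slow} now follows from \eqref{loopbound}.

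By \eqref{crude}, $\|\varphi\|_\infty\le e^{C/\nu}\|\varphi\|_2$, and hence $\|\varphi\|_\infty\le e^{2C/\nu}\|\varphi\|_1$. Thus $\|\varphi\|_{q'}\le\|\varphi\|_1^{1-\nu}\|\varphi\|_\infty^\nu\le C\|\varphi\|_1$. For $y_0=\frac\eps2\mu(\operatorname{sign}\varphi-\int\operatorname{sign}\varphi\dd\mu)$, we get $\int\varphi y_0\dd x\ge c\eps\|\varphi\|_{q'}$. We conclude with \eqref{slow} and H\"older's inequality.
\end{proof}

\section{An inexpensive control for double-well potentials}\label{sec:pulse}

In this section and the next one, we make the following two assumptions.

\begin{itemize}
\item[(H1)] The potential $G$ is a Morse function with $\nabla G\cdot\vec n>0$ on $\Gamma$. It has exactly two local minimizers $x_1$ and $x_2$, with $G(x_1)=0$ and $G(x_2)=\theta\ge0$. If $\theta+H$ denotes the infimum of $\max G$ along the paths from $x_1$ to $x_2$ in $\Omega$, then $H>2\theta$.
\item[(H2)] There exist $T>0$ and a piecewise constant function $v\colon[0,T]\to\R$ such that the solutions to
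\begin{equation}\label{ode}
\dot\xi=-\nabla G(\xi)-v(t)\nabla a(\xi)
\end{equation}
starting at $x_1$ and at $x_2$ both lie, at time $T$, in the basin of attraction of $x_2$ for $\dot\xi=-\nabla G(\xi)$.
\end{itemize}

The boundary conditions on $G$ and $a$ ensure that the solutions to \eqref{ode} remain in $\Omega$. The next lemma collects low-temperature estimates of a well-known type, compare \cite{HKS,Sim}. A proof of the exact form that we need is given in the Appendix.

\begin{lemma}\label{lem:eig}
Assume (H1). Then $\nu\log\lambda\to-H$ as $\nu\to0$. The eigenvalue $\lambda$ is simple, and all larger eigenvalues of $-L$ are at least $c$. There exist an eigenfunction $\varphi$ associated with $\lambda$, a number $\sigma\ge c$, and an open neighborhood $O$ of $x_2$, independent of $\nu$, such that
\begin{equation}\label{phi}
\|\varphi\|_\infty\le2,\qquad\|\varphi\|_2^2\ge ce^{-\theta/\nu},\qquad\|\varphi\|_{q'}\le Ce^{-\theta/\nu},\qquad\|\varphi-\sigma\|_{L^2(O)}\le e^{-c/\nu}.
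\end{equation}
Moreover, $\|\mu\varphi\|_Y\simeq e^{-\theta/\nu}$.
\end{lemma}

From now on, $\varphi$ denotes this eigenfunction.

\begin{proposition}\label{prop:pulse}
Assume (H1) and (H2). If $\rho_0\le2\mu$ is a probability density with $\int\varphi\rho_0\dd x\le0$, then $\mV(\rho_0-\mu)\le C\nu^{-d-2}$.
\end{proposition}

\begin{proof}
Extending $v$ by zero and increasing $T$, we can assume that the two trajectories in (H2) end in $O$. For any real control bounded by $\Lambda=\max|v|$, the solution $\rho(t)$ starting at $\rho_0$ is a probability density. By \eqref{crude} and \eqref{energy},
\begin{equation}\label{l2}
\|\rho(t)\|_{L^2}^2\le C\nu^{-d-1}\quad\text{for all }t\ge0.
\end{equation}

\emph{Step 1: the control $v$ overfills the second well.} Choose $f_0\in C_c^\infty(\Omega;[0,1])$, equal to $1$ near $x_1$ and $x_2$, whose support is mapped into $O$ by the flow of \eqref{ode} at time $T$. Let $f(t)$ be the function $f_0$ transported by this flow. It has compact support in $\Omega$ and does not depend on $\nu$. Under the control $v$,
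\begin{equation*}
\frac{\mathrm d}{\mathrm dt}\int f\rho\dd x=\nu\int\rho\Delta f\dd x=\mathcal O(\nu).
\end{equation*}
Since $\int(1-f_0)\rho_0\dd x\le2\int(1-f_0)\dd\mu\to0$, it follows that $\int_O\rho(T)\dd x\to1$, uniformly in $\rho_0$. By \eqref{phi} and \eqref{l2},
\begin{equation*}
\int\varphi\rho(T)\dd x\ge\sigma\int_O\rho(T)\dd x-e^{-c/\nu}\|\rho(T)\|_{L^2}-2\int_{\Omega\setminus O}\rho(T)\dd x>0.
\end{equation*}

\emph{Step 2: stopping the pulse.} By continuity, $\int\varphi\rho(\tau)\dd x=0$ for some $\tau\in[0,T)$. We apply the control $u=v\mathbf 1_{(0,\tau)}$. The function $\rho(\tau)/\mu-1$ is orthogonal to $1$ and to $\varphi$ in $L^2(\mu)$. By Lemma \ref{lem:eig} and \eqref{crude}, $\|\rho(t)-\mu\|_Y\le e^{C/\nu-c(t-\tau)}$ for $t\ge\tau$. We use \eqref{l2} up to the time $\tau+C/(c\nu)$ and the exponential bound afterwards. This gives $\mJ(u,\rho_0-\mu)\le C\nu^{-d-2}$.
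\end{proof}

\section{Lower bounds for the polynomial approximations}\label{sec:main}

We consider the perturbations
\begin{equation*}
y^\eps=-\eps\mu\varphi,\quad0<\eps\le\tfrac12,
\end{equation*}
which remove a little mass from the second well. By Lemma \ref{lem:eig}, $\mu+y^\eps$ is a probability density, $|y^\eps|\le2\eps\mu$, and $\|y^\eps\|_Y\simeq\eps e^{-\theta/\nu}$.

\begin{theorem}\label{thm:main}
Assume (H1) and (H2). There exists $\eps_0\gtrsim1$ such that, for all $\eps\in(0,\eps_0]$, Theorem \ref{thm:loop} applies to $y^\eps$ and, uniformly in $p\in\{2,3,\dots,\infty\}$,
\begin{equation}\label{main}
\mJ(\bU_p(y^\eps),y^\eps)\simeq\mV_p(y^\eps)\simeq\frac{\|y^\eps\|_Y^2}\lambda,\qquad\text{whereas}\qquad\mV(y^\eps)\le C\nu^{-d-2}.
\end{equation}
In particular, if $\beta\in(\theta,H/2)$ is fixed and $\eps$ is chosen so that $\|y^\eps\|_Y=e^{-\beta/\nu}$, then
\begin{equation*}
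\liminf_{\nu\to0}\ \nu\log\ \inf_{2\le p\le\infty}\frac{\mJ(\bU_p(y^\eps),y^\eps)}{\mV(y^\eps)}\ \ge\ H-2\beta>0.
\end{equation*}
\end{theorem}

\begin{proof}
Theorem \ref{thm:loop} applies as soon as $4M\eps\le1$. The bound on $\mV(y^\eps)$ is given by Proposition \ref{prop:pulse}, and the upper bounds on $\mJ$ and $\mV_p$ follow from \eqref{loopbound} and \eqref{convV}.

Set $m(t)=\int\varphi y_p(t)\dd x$. By \eqref{phi} and \eqref{slow},
\begin{equation*}
|m(0)|=\eps\|\varphi\|_2^2\ge c\eps e^{-\theta/\nu},\qquad|m(t)-m(0)|\lesssim\lambda t\,\eps e^{-\theta/\nu}.
\end{equation*}
Hence there exists $t_0\gtrsim1/\lambda$, independent of $p$ and $\eps$, such that $|m(t)|\ge|m(0)|/2$ on $[0,t_0]$. Since $\|\varphi\|_\infty\le2$, we have $\|y_p(t)\|_Y\ge c|m(t)|\gtrsim\|y^\eps\|_Y$ on this interval. This proves the lower bound on $\mJ(\bU_p(y^\eps),y^\eps)$ for all $p\le\infty$.

For $p=\infty$, this bound reads $\mV_\infty(y^\eps)\ge\nu^K\|y^\eps\|_Y^2/\lambda$. If $4M\eps_0\le\nu^K$, then \eqref{convV} shows that $\mV_p(y^\eps)\ge\mV_\infty(y^\eps)/2$ for all $p$, and \eqref{main} is proved. Finally, if $\|y^\eps\|_Y=e^{-\beta/\nu}$ with $\beta>\theta$, then $\eps\le\eps_0$ for small $\nu$. The last claim follows from $\nu\log\lambda\to-H$.
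\end{proof}

We can now show that all three assertions of Theorem \ref{thm:ball} are sharp. Define
\begin{align*}
r_{\rm val}&=\sup\{r:\mV_p(y_0)\to\mV(y_0)\text{ whenever }\|y_0\|_Y\le r\},\\
r_{\rm uni}&=\sup\{r:\text{\eqref{P} has a unique solution whenever }\|y_0\|_Y\le r\},\\
E_p&=\sup_{y_0\ne0}|\mV(y_0)-\mV_p(y_0)|\,/\,\|y_0\|_Y^{p+1}.
\end{align*}

\begin{theorem}\label{thm:sharp}
Assume (H1) and (H2). Then, uniformly in $p\ge2$,
\begin{equation*}
r_{\rm val}\simeq r_{\rm uni}\simeq E_p^{-1/(p+1)}\simeq\sqrt\lambda=e^{-(H+o(1))/(2\nu)}.
\end{equation*}
This remains true if the three definitions are restricted to those $y_0$ for which $\mu+y_0$ is a probability density.
\end{theorem}

\begin{proof}
The three quantities are $\gtrsim\sqrt\lambda$ by Theorem \ref{thm:ball}. We prove the converse bounds using only the perturbations $y^\eps$.

\emph{Step 1: failure of the expansion.} Since $H>2\theta$, the ratio $\sqrt\lambda/e^{-\theta/\nu}$ is exponentially small. For any fixed $K$ and small $\nu$, there is thus $\eps_1\le\eps_0$ with $\|y^{\eps_1}\|_Y=\nu^{-K}\sqrt\lambda$. If $K$ is large enough, \eqref{main} gives
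\begin{equation}\label{gap}
\mV_p(y^{\eps_1})\ge\mV(y^{\eps_1})+1\quad\text{and}\quad\mJ(\bU_p(y^{\eps_1}),y^{\eps_1})\ge\mV(y^{\eps_1})+1\quad\text{for all }p\le\infty.
\end{equation}
Hence $r_{\rm val}$ and $E_p^{-1/(p+1)}$ are at most $\nu^{-K}\sqrt\lambda$.

\emph{Step 2: two optimal controls.} We have $\mV(y^\eps)\le\mV_\infty(y^\eps)$, since the latter is the cost of a control. The function $\mV$ is upper semicontinuous, being an infimum of continuous functions. The set
\begin{equation*}
I=\{\eps\in(0,\eps_1]:\mV(y^\eps)<\mV_\infty(y^\eps)\}
\end{equation*}
is therefore relatively open. It contains $\eps_1$, and $\eps_*=\inf I$ is positive by Theorem \ref{thm:ball}. Thus $\eps_*\notin I$, which means that $\bU_\infty(y^{\eps_*})$ is optimal for $y^{\eps_*}$.

Take a sequence $\delta_n\in I$ converging to $\eps_*$ and optimal controls $u_n$ for $y^{\delta_n}$, with states $y_n$ and adjoint states $\psi_n$. Then
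\begin{equation*}
\limsup_{n\to\infty}\mJ(u_n,y^{\delta_n})\le\mV_\infty(y^{\eps_*})=\mV(y^{\eps_*}).
\end{equation*}
By the compactness argument of \cite[proof of Proposition 2]{BKP}, a subsequence of $(u_n,y_n)$ converges weakly in $L^2(0,\infty)\times W_\infty$ to some $(u_*,S(u_*,y^{\eps_*}))$. Both terms of the cost are weakly lower semicontinuous. Hence $u_*$ is optimal and $\|u_n\|_{L^2}\to\|u_*\|_{L^2}$, so that $u_n\to u_*$ strongly.

Suppose that $u_*=\bU_\infty(y^{\eps_*})$. By Lemma \ref{lem:fixed}, $y_n$ and $w_n=N^*\psi_n$ converge in $\mC(Y)$, and $\psi_n$ converges in $\mC(V)$. The optimality condition and \eqref{grad} then show that $u_n\to u_*$ in $\mC$ and that $(y_n,u_n,w_n)$ solves \eqref{os}. For $\|u\|_\mC<\varrho$, the linear equations \eqref{os1} and \eqref{os2} have unique solutions $y\in\mC(X)$ and $w\in\mC(X^*)$. These are given by Neumann series and are continuous in $(u,y_0)$. For $(u_n,y^{\delta_n})$ with $n$ large, they coincide with $y_n$ and $w_n$, by uniqueness for the state equation and for \eqref{os2}. It follows that $(y_n,u_n,w_n)\to z(y^{\eps_*})$ in $Z$. By Proposition \ref{prop:os}, $u_n=\bU_\infty(y^{\delta_n})$ for large $n$, which contradicts $\delta_n\in I$.

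There are thus two distinct optimal controls for $y^{\eps_*}$, and $r_{\rm uni}\le\nu^{-K}\sqrt\lambda$.
\end{proof}

\begin{remark}
These results are compatible with \eqref{known}, where $\nu$ is fixed and $y_0\to0$. They limit every refinement of it. By \eqref{gap}, an estimate $\mJ(\bU_p(y_0),y_0)-\mV(y_0)\le(\|y_0\|_Y/r)^k$ on the ball $\|y_0\|_Y\le r$ forces $r\lesssim\sqrt\lambda$, whatever the order $p$ and the exponent $k>0$.
\end{remark}

\begin{remark}
The failure cannot be detected from the Hamilton-Jacobi-Bellman equation along the closed-loop trajectories. By \cite[Proposition 26]{BKP}, the residual of $\mV_p$ in this equation consists of the terms of degree larger than $p$ in $\frac\alpha2\bu_p^2$. By \eqref{coef}, there is $M'\lesssim1$ such that it is bounded by $(M'\|y\|_X)^{p+1}$ for $M'\|y\|_X\le1$. The verification argument does not apply to the pulse of Proposition \ref{prop:pulse}, because the associated trajectory leaves this region.
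\end{remark}

\begin{remark}
In Al'brekht's method, as used in \cite{CK}, one truncates the feedback law itself. This amounts to omitting $\eta_p$ from \eqref{up}. Estimate \eqref{np} is unchanged, so that Theorems \ref{thm:loop} and \ref{thm:main} hold for these laws as well.
\end{remark}

\section{Examples}\label{sec:ex}

Let $d=1$, let $G$ satisfy (H1), and let $x_3$ be the local maximizer between $x_1$ and $x_2$. Then (H2) holds as soon as $a'$ has no zero on the closed interval with endpoints $x_1$ and $x_3$. Indeed, a large constant control of the appropriate sign moves $x_1$ beyond $x_3$, and the flow of \eqref{ode} preserves the order of points.

In arbitrary dimension, write $x=(s,x')\in\R\times\R^{d-1}$ and take
\begin{equation*}
\Omega=\{|x|<2\},\qquad G(x)=(s^2-1)^2+|x'|^2,\qquad a\in C_c^\infty(\Omega),\quad a(x)=s\ \text{ for }|x|\le\tfrac32.
\end{equation*}
On $\Gamma$ we have $x\cdot\nabla G=4s^4-6s^2+8>0$, and (H1) holds with $x_1=(-1,0)$, $x_2=(1,0)$, $\theta=0$, and $H=1$. For $v=-2$, equation \eqref{ode} reduces on the segment $x'=0$, $|s|\le\frac32$, to $\dot s=2+4s-4s^3$. The right-hand side is positive on $[-1,1]$ and negative at $\frac32$. Both trajectories therefore enter $(1,\frac32)\times\{0\}$ and remain there, which proves (H2).

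For this example, the Taylor series represents the value function up to the radius $e^{-(1+o(1))/(2\nu)}$. There is a perturbation of norm $e^{-1/(4\nu)}$ for which the feedback laws of all orders have cost $e^{(1+o(1))/(2\nu)}$, while the optimal cost is $\mathcal O(\nu^{-d-2})$. The symmetry is not essential. Since $v=2$ plays the same role for the other well, (H1) and (H2) persist under smooth $C^2$-small perturbations of $G$, after relabeling the wells and normalizing the minimum.

\section{Conclusions}

For double-well potentials satisfying (H1) and (H2), the Taylor expansion of \cite{BKP} represents the value function on a ball of radius $\sqrt\lambda$ and on no larger ball, up to powers of $\nu$. Along the slowest mode, the series and the closed-loop controls continue to converge over an exponentially longer distance, but they follow a branch of stationary points which is no longer optimal. Raising the order does not help.

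We have not tried to optimize the powers of $\nu$. The lower bounds concern the feedback laws obtained by expansion at the equilibrium, and not polynomial feedback laws designed by other means. The case of several controls is left open, since it requires a matrix version of Proposition \ref{prop:ric}.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
Consider the maps $y\mapsto(\dot y-Ay-uNy,y(0))$, from $W_\infty$ to $L^2(0,\infty;V^*)\times Y$, and $\psi\mapsto-\dot\psi-A^*\psi-uN^*\psi$, from the space in the statement to $L^2(0,\infty;Y)$. For $u=0$ they are isomorphisms, by maximal regularity for exponentially stable analytic semigroups in Hilbert spaces \cite{Ben}. On any interval $I$,
\begin{equation*}
\|uNy\|_{L^2(I;V^*)}\le C_\nu\|u\|_{L^2(I)}\|y\|_{L^\infty(I;Y)},\qquad\|uN^*\psi\|_{L^2(I;Y)}\le C_\nu\|u\|_{L^2(I)}\|\psi\|_{L^\infty(I;V)}.
\end{equation*}
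Splitting $(0,\infty)$ into finitely many intervals on which $\|u\|_{L^2(I)}$ is small, we see that the two maps are isomorphisms for every $u$. They are affine in $u$, so that their inverses are holomorphic. Formula \eqref{grad} follows by testing the linearized state equation with $\psi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:apriori}]
Testing \eqref{FP} with $\bar\rho$ gives
\begin{equation*}
\frac{\mathrm d}{\mathrm dt}\|\rho\|_{L^2}^2+\nu\|\nabla\rho\|_{L^2}^2\le\frac C\nu(1+|u|^2)\|\rho\|_{L^2}^2.
\end{equation*}
Nash's inequality states that $\|\rho\|_{L^2}^2\le\delta\|\nabla\rho\|_{L^2}^2+C'\delta^{-d/2}\|\rho\|_{L^1}^2$ for $\delta\in(0,1]$. The choice $\delta=\nu^2/(1+C+C\Lambda^2)$ yields \eqref{energy}.

Let $P_u(t,s)$ be the propagator of \eqref{FP}. Assume first that $u$ is smooth. Let $f$ solve the dual equation $-\partial_sf=Lf-u\nabla a\cdot\nabla f$, with Neumann conditions and $f(t)\in C_c^\infty(\Omega)$. Then
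\begin{equation*}
-\partial_s|f|^2\le L|f|^2-2\nu|\nabla f|^2+C|u||f||\nabla f|\le L|f|^2+\frac{C}{\nu}|u|^2|f|^2.
\end{equation*}
By the maximum principle and duality, $\|P_u(t,s)y\|_{L^1}\le\exp(C\|u\|_{L^2}^2/\nu)\|y\|_{L^1}$ for $y\in Y$. This extends to all $u$ by density. The factor is at most $2$ for $\|u\|_{L^2}\le c\sqrt\nu$. If $\|u\|_{L^2}\le\nu$, the Schwarz lemma, applied to $\zeta\mapsto P_{\zeta u}(t,s)y-e^{(t-s)A}y$, therefore gives
\begin{equation*}
\|P_u(t,s)y-e^{(t-s)A}y\|_{L^1}\le C\sqrt\nu\,\|y\|_{L^1}\le\tfrac14\|y\|_{L^1}.
\end{equation*}
By \eqref{crude}, $\|e^{tL}f-\int f\dd\mu\|_\infty\le e^{C/\nu-\lambda(t-1)}\|f\|_\infty$ for $t\ge1$. By duality, there is $\tau\lesssim1/\lambda$ such that $\|e^{\tau A}y\|_{L^1}\le\frac14\|y\|_{L^1}$ on $Y$. Consequently, $\|\rho(t)\|_{L^1}\le2^{1-\lfloor t/\tau\rfloor}\|\rho(0)\|_{L^1}$. We insert this bound in \eqref{energy}, with $\Lambda=0$, and use the integrating factor $\exp(-C\nu^{-1}\int_0^t|u|^2)\in[\frac12,1]$. This gives $\sup_t\|\rho(t)\|_Y\lesssim\|\rho(0)\|_Y$ and $\int_0^\infty\|\rho\|_Y^2\dd t\lesssim\|\rho(0)\|_Y^2/\lambda$.
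\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eig}]
\emph{Step 1: at most two small eigenvalues.} With $f=h\sqrt\mu$,
\begin{equation*}
\nu\int|\nabla h|^2\dd\mu=\int_\Omega\nu|\nabla f|^2+\Big(\frac{|\nabla G|^2}{4\nu}-\frac{\Delta G}2\Big)f^2\dd x+\frac12\int_\Gamma(\nabla G\cdot\vec n)f^2.
\end{equation*}
The boundary term is nonnegative. As in \cite{Sim}, we use a quadratic partition of unity which localizes at the scale $\nu^{2/5}$ around the critical points. The localization error is $\mathcal O(\nu^{1/5})\|f\|_{L^2}^2$. Away from the critical points, the coefficient of $f^2$ is at least $c\nu^{-1/5}$. Near a critical point whose Hessian has eigenvalues $\omega_i$, the form agrees up to $\mathcal O(\nu^{1/5})$ with that of a harmonic oscillator with eigenvalues $\sum_i\big((n_i+\frac12)|\omega_i|-\frac12\omega_i\big)$, $n_i\in\{0,1,\dots\}$. These are all at least $\min_i|\omega_i|$, except for a simple zero eigenvalue if the point is a local minimizer. The form is thus at least $c\|f\|_{L^2}^2$ on a subspace of codimension two. By the min-max principle, $-L$ has at most two eigenvalues below $c$.

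\emph{Step 2: an approximate eigenfunction.} Let $W$ be the component of $\{x\in\Omega:G(x)<\theta+H\}$ which contains $x_2$. It does not contain $x_1$, and $x_2$ is the only minimizer of $G$ on $\bar W$. For fixed $\delta\in(0,H/4]$, let $\chi=\mathbf 1_W\,\vartheta(G)$, where $\vartheta$ is smooth with values in $[0,1]$, equal to $1$ below $\theta+H-\delta$ and to $0$ above $\theta+H-\delta/2$. Set $m=\int\chi\dd\mu$ and $\sigma=1-m$. By Laplace's method,
\begin{equation*}
ce^{-\theta/\nu}\le\mu(\chi=1)\le m\le Ce^{-\theta/\nu},\qquad\sigma\ge\mu(\chi=0)\ge c.
\end{equation*}
Hence $\|\chi-m\|_2^2\ge\mu(\chi=1)\mu(\chi=0)\ge ce^{-\theta/\nu}$, whereas $\nu\|\nabla\chi\|_2^2\lesssim e^{-(\theta+H-\delta)/\nu}$. Since $\delta$ is arbitrary, $\limsup\nu\log\lambda\le-H$. By Step 1, $\lambda$ is simple and the larger eigenvalues are at least $c$.

\emph{Step 3: proof of \eqref{phi}.} Fix $\delta=H/4$. Let $\varphi$ be the orthogonal projection of $\chi$ on the eigenspace of $\lambda$, and let $g=\chi-m-\varphi$. Then $\|g\|_2^2\le C\nu\|\nabla\chi\|_2^2\lesssim e^{-(\theta+3H/4)/\nu}$, and therefore $ce^{-\theta/\nu}\le\|\varphi\|_2^2\le Ce^{-\theta/\nu}$. On the set $\{G<\theta+H/4\}$, the unweighted $L^2$-norm of $g$ is $\lesssim e^{-H/(4\nu)}$. This proves the last bound of \eqref{phi}, with $O=W\cap\{G<\theta+H/4\}$. For $t=\nu^{-2}$, we have
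\begin{equation*}
\varphi=e^{\lambda t}\big(e^{tL}(\chi-m)-e^{tL}g\big),\qquad e^{\lambda t}\to1,\qquad\|e^{tL}g\|_\infty\le e^{C/\nu-c/\nu^2},
\end{equation*}
by \eqref{crude}. The two remaining bounds follow, because $e^{tL}$ is a contraction on every $L^r(\mu)$, $\|\chi-m\|_\infty\le1$, and $\|\chi-m\|_{q'}\le2m^{1-\nu}\le Ce^{-\theta/\nu}$.

Next, $\|\varphi\|_2^2\le C\|\varphi\|_\infty\|\mu\varphi\|_Y$ shows that $\|\mu\varphi\|_Y\ge ce^{-\theta/\nu}$. Inequality \eqref{energy}, applied to $\rho=e^{-\lambda t}\mu\varphi$ with $u=0$, gives $\|\mu\varphi\|_Y\lesssim\|\varphi\|_1\le Ce^{-\theta/\nu}$.

\emph{Step 4: lower bound on $\lambda$.} For $\delta'>0$, let $U\subset\Omega$ be a connected finite union of open balls which contains $x_1$ and $x_2$ and on which $G\le\theta+H+\delta'$. By Step 3, $\varphi+m$ converges in $L^2$ to $1$ near $x_2$ and to $0$ near $x_1$. The Poincar\'e inequality in $U$ gives $\int_U|\nabla\varphi|^2\dd x\ge c_{\delta'}$. Hence
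\begin{equation*}
\lambda=\nu\|\nabla\varphi\|_2^2/\|\varphi\|_2^2\ge c'_{\delta'}\,\nu\,e^{-(H+\delta')/\nu},
\end{equation*}
and $\liminf\nu\log\lambda\ge-H$.
\end{proof}

\end{document}
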